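\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Ib}{\bar I}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Asymptotics of Optimal Questionnaires for Screening\\ Honest and Strategic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

A health inspector offers one list of travel histories to travellers whose incentives are unknown. Let $D_n$ be the expected number of histories of length $n$, over $q$ locations, that an optimal list recovers. Vora and Kulkarni stated bounds on the exponential growth rate of $D_n$. For an arbitrary prior on additive utilities, we show that there are three regimes. If honest travellers have probability $p>0$, then $(D_n-pq^n)^{1/n}$ converges to a number $\rho<q$, which we determine as the value of an entropy maximization. If they have probability zero but strictly cyclically monotone utilities have positive probability, then $D_n$ has order $q^n/\sqrt n$; we find the constant when $q=2$ or when there is only one such utility. Otherwise $D_n\le(q-1)^n$. The growth rate always exists and is the essential supremum of the capacities of the individual types. This corrects the earlier upper bound, and we evaluate the rate explicitly for $q\le3$.

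\section{Introduction}

An inspector who asks travellers where they have been must decide which answers to allow. Striking an answer from the form takes a lie away from the travellers who would misuse it. It also takes the truth away from the honest travellers for whom it is correct. How many histories can be recovered when a single form has to serve everyone?

Vora and Kulkarni \cite{VK} posed this question as a Stackelberg game. A history is a word of length $n$ over $q$ locations, and a traveller has a private type $\lambda$ that determines an additive utility. Each type induces a sender graph $G_\lambda^n$ on the histories, with capacity $\Xi_\lambda=\lim_n\alpha(G_\lambda^n)^{1/n}$. For finitely many types, their main theorem states that the equilibrium value $D_n$ satisfies
\begin{equation}\label{eq:old}
\alpha\Big(\bigcup_\lambda G^1_\lambda\Big)\le\limsup_{n\to\infty}D_n^{1/n}\le\Xi_{\lambda^*},
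\end{equation}
where $\lambda^*$ maximizes $\alpha(G^1_\lambda)$.

We allow any probability space of types and replace \eqref{eq:old} by Theorem~\ref{thm:main}. Its elementary part is the identity $\lim_n D_n^{1/n}=\esssup_\lambda\Xi_\lambda$. The upper bound in \eqref{eq:old} does not hold as stated: in Example~\ref{ex:counter} it equals $2$ and the rate equals $q$.

The rate, however, can miss the screening problem entirely. If honest travellers have any probability $p>0$, the complete list already earns $pq^n$, and the rate is $q$ whatever the other types want. What is gained from the strategic types is the next term, $D_n-pq^n$. Our principal result determines its exponent for every alphabet and every prior with $p>0$:
\[
\lim_{n\to\infty}(D_n-pq^n)^{1/n}
=\sup\Big\{e^{H(P)}:\int_{\text{strategic }\lambda}\big(r_\lambda(P)-1\big)^+\,d\Pb\ge p\Big\}.
\]
Here $P$ is a distribution on the locations, and $r_\lambda(P)$ is the infimum of the factors by which a weakly profitable lie multiplies the $P$-likelihood of a history. Lists that omit the histories above a likelihood threshold come arbitrarily close to this exponent. No graph capacity appears in the formula, although the problem with a single strategic type already contains the Shannon capacity of graphs \cite{VKM}.

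When $p=0$ we prove a gap. Either $D_n$ has order $q^n/\sqrt n$ or $D_n\le(q-1)^n$, and a condition on cycles of locations decides which. In the first case we obtain the exact constant if $q=2$ or if only one utility meets the condition; otherwise we only bound it. In the second case we evaluate the rate for $q\le3$, but not for general $q$.

The closest work after \cite{VK} is \cite{VKM}, which treats one known type. It bounds $\Xi_\lambda$ below by the number $\Gamma_\lambda$ of Definition~\ref{def:cycle}, and above by the Shannon capacity of the graph of the symmetrized utility. That upper bound can equal $q$ when ours is $q-1$. Vanishing error is studied in \cite{VKA}, and the game with the sender as leader in \cite{DK}. Linking many decisions goes back to Jackson and Sonnenschein \cite{JS}, the use of cyclical monotonicity in mechanism design to Rochet \cite{Ro}, and screening with some nonstrategic agents appears, with transfers, in \cite{SD}. Our converse arguments adapt Lubell's random chains \cite{Lu}. The single-type case of Theorem~\ref{thm:sperner} extends Alekseev's theorem on antichains in powers of a poset \cite{Al,En} to costs of either sign. Theorem~\ref{thm:gap} adapts to such costs the rank method of \cite{Ha}, as it was used for Sperner capacity in \cite{CFGLS,Bl}.

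\section{Problem formulation}

\subsection{Notation}

Let $\X$ be a set of $q\ge2$ letters and $\mathcal P(\X)$ its simplex of distributions. Logarithms are natural, $H$ is entropy, $t^+=\max\{t,0\}$, and $\alpha$ is the independence number. For a word $x$, a distribution $P$ and a function $\phi:\X\to\mathbb R$, put $P(x)=\prod_iP(x_i)$ and $\phi(x)=\sum_i\phi(x_i)$.

The \emph{composition} $N(x)\in\mathbb Z^{\X}$ counts the occurrences of each letter in $x$. Inequalities between compositions are entrywise. The words of length $n$ with composition $m$ form the class $\T_m$. There are at most $(n+1)^q$ classes, and $|\T_m|\le e^{nH(m/n)}$. For $S\subseteq\X^n$ we write $S^c=\X^n\setminus S$ and
\[
\sigma_S(m)=|S\cap\T_m|/|\T_m|.
\]

\subsection{Model}

The model is that of \cite{VK}, except that the types form an arbitrary probability space $(\Lambda,\Pb)$. If the history $x\in\X^n$ is recorded as $y$, a traveller of type $\lambda$ receives $\frac1n\sum_i\U(y_i,x_i,\lambda)$, where $\U$ is real valued and measurable in $\lambda$. Only the \emph{cost} of misreporting matters:
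\[
c_\lambda(a,b)=\U(a,a,\lambda)-\U(b,a,\lambda),\qquad
c_\lambda(x,y)=\sum_ic_\lambda(x_i,y_i).
\]
Every real matrix with zero diagonal is the cost of some utility.

A \emph{lie} of $\lambda$ is an ordered pair $(u,w)$ of distinct words of equal length with $c_\lambda(u,w)\le0$. Its \emph{displacement} is $N(w)-N(u)$. Every lie has a coordinate $i$ at which $(u_i,w_i)$ is a lie of length one. A type is \emph{honest} if it has no lie, and \emph{strategic} otherwise. We write $\Lambda_s$ for the set of strategic types and $p=1-\Pb(\Lambda_s)$. Honest utilities form a nonempty open set, so $p>0$ for every prior with an everywhere positive density on utility matrices.

\subsection{Game formulation}

The inspector (receiver) commits to a decoder $g_n:\X^n\to\X^n$. The traveller (sender) then chooses a message to maximize utility, and ties are resolved against the receiver. In effect the sender picks a cheapest element of the image $I$ of $g_n$, which we call the \emph{questionnaire}. The histories recovered from type $\lambda$ are therefore
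\[
\Ib_\lambda=\{x\in I:\ \text{there is no $y\in I$ for which $(x,y)$ is a lie of $\lambda$}\}.
\]
Every nonempty $I$ is the image of a decoder. The game thus reduces to the following problem, as shown in \cite{VK}.

\begin{definition}[Equilibrium value]
The Stackelberg equilibrium value is
\[
D_n=\max_{I\subseteq\X^n}\int_\Lambda|\Ib_\lambda|\,d\Pb ,
\]
and a maximizer is an \emph{optimal questionnaire}. The rate of information extraction of an equilibrium decoder $g_n^*$ is $R(g_n^*)=D_n^{1/n}$.
\end{definition}

The \emph{sender graph} $G_\lambda^n$ joins $x,y\in\X^n$ if $(x,y)$ or $(y,x)$ is a lie of $\lambda$. The set $\Ib_\lambda$ is independent in it, and $\Ib_\lambda=I$ when $I$ is independent. Products of independent sets are independent, so Fekete's lemma gives
\[
\Xi_\lambda:=\lim_{n\to\infty}\alpha(G_\lambda^n)^{1/n}=\sup_n\alpha(G_\lambda^n)^{1/n}.
\]

\begin{example}\label{ex:counter}
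Let $\X=\{0,\dots,q-1\}$ with $q\ge3$, and take two equally likely types. Let $c_1(a,b)=1$ if $a-b$ is odd, let $c_2(a,b)=1$ if $b>a$, and let all other costs be zero. Then $G_1^n$ is a disjoint union of $2^n$ cliques and $G_2^1$ is complete. Hence $\lambda^*=1$, and the two bounds in \eqref{eq:old} are $1$ and $2$.

However, every lie of type $2$ lowers the sum of the letters. Listing the words with the most common sum gives $D_n\ge q^n/(2qn)$, so the rate is $q$. The step that fails in \cite{VK} is the claim that a type maximizing $\alpha(G_\lambda^1)$ also maximizes $\alpha(G_\lambda^n)$.
\end{example}

\subsection{Some definitions}

The first definition is used when $p>0$.

\begin{definition}[Excess rate]\label{def:rho}
For $P\in\mathcal P(\X)$ and $\lambda\in\Lambda_s$, let
\[
r_\lambda(P)=\inf\Big\{\frac{P(w)}{P(u)}:\ (u,w)\text{ is a lie of }\lambda,\ P(u)>0\Big\},
\]
with $\inf\emptyset=\infty$. Put
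\[
\Phi(P)=\int_{\Lambda_s}\big(r_\lambda(P)-1\big)^+\,d\Pb,\qquad
\rho=\sup\{e^{H(P)}:\ \Phi(P)\ge p\},
\]
with $\rho=0$ if no $P$ qualifies.
\end{definition}

A lie enters this definition only through the number of times it replaces each $a$ by each $b\ne a$. Thus $r_\lambda(P)$ is the value of an integer program in at most $q(q-1)$ variables, and does not involve $n$. There are countably many pairs of words, so it is measurable in $\lambda$. Since every lie contains a lie of length one,
\begin{equation}\label{eq:bounded}
r_\lambda(P)<\infty\quad\Longrightarrow\quad r_\lambda(P)\le1/\min\{P(a):P(a)>0\},
\end{equation}
and a lie of length one witnesses this bound.

\begin{definition}[Bad cycles]\label{def:cycle}
A cyclic sequence $a_1,\dots,a_k,a_{k+1}=a_1$ of $k\ge2$ distinct letters is a \emph{bad cycle} of $\lambda$ if $\sum_{i=1}^kc_\lambda(a_i,a_{i+1})\le0$. A type with no bad cycle is strictly cyclically monotone, or \emph{monotone} for short. Let $\Gamma_\lambda$ be the largest size of a set of letters containing no bad cycle, and let $\nu_\lambda$ be the largest number of bad cycles on pairwise disjoint sets of letters.
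\end{definition}

\begin{definition}[Margin]
The \emph{margin} of a score $\phi:\X\to\mathbb R$ for $\lambda\in\Lambda_s$ is
\[
\delta_\lambda(\phi)=\inf\{\phi(w)-\phi(u):\ (u,w)\text{ is a lie of }\lambda\}.
\]
Let $\Sb$ be the set of scores with mean $0$ and variance $1$ under the uniform distribution on $\X$, and let $\kappa_\lambda=\sup_{\phi\in\Sb}\delta_\lambda(\phi)^+$. When $p=0$, put
\[
\underline\kappa=\sup_{\phi\in\Sb}\int_{\Lambda_s}\max\{\delta_\lambda(\phi),\delta_\lambda(-\phi),0\}\,d\Pb,
\qquad
\overline\kappa=\int_{\Lambda_s}\kappa_\lambda\,d\Pb .
\]
\end{definition}

\section{Results}

We begin with an inequality that charges recovered histories to omitted ones. It assumes no symmetry of the questionnaire.

\begin{lemma}\label{lem:chain}
Let $(u^t,w^t)$, $1\le t\le k$, be lies of $\lambda$ with displacements $v^t$. Let $m^0$ be a composition of length-$n$ words with $m^0\ge\sum_tN(u^t)$, and put $m^t=m^{t-1}+v^t$. Then every $I\subseteq\X^n$ satisfies
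\[
\sum_{t=0}^{k-1}\sigma_{\Ib_\lambda}(m^t)\le\sigma_{I^c}(m^k).
\]
In particular, $\sum_{t=0}^k\sigma_S(m^t)\le1$ for every independent set $S$ of $G_\lambda^n$.
\end{lemma}

\begin{proof}
Choose a word $z$ such that the concatenation $u^1\cdots u^kz$ has composition $m^0$. For $0\le t\le k$, obtain $x^t$ from $w^1\cdots w^tu^{t+1}\cdots u^kz$ by a uniformly random permutation of the coordinates, the same for all $t$. Then $x^t$ is uniform on $\T_{m^t}$, and $(x^s,x^t)$ is a lie whenever $s<t$. If $x^s\in\Ib_\lambda$, no later word belongs to $I$. So at most one of $x^0,\dots,x^{k-1}$ belongs to $\Ib_\lambda$, and if one does then $x^k\in I^c$. Taking expectations gives the first claim. The second is the case $I=S$.
\end{proof}

We now treat populations that contain honest travellers. Write $W(I)=\int_{\Lambda_s}|\Ib_\lambda|\,d\Pb$ for the amount recovered from the strategic types. The value of a questionnaire $I$ is
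\begin{equation}\label{eq:value}
pq^n+W(I)-p|I^c|.
\end{equation}

\begin{theorem}\label{thm:honest}
Suppose $p>0$. Then $\rho<q$, and for every sequence $I_n$ of optimal questionnaires,
\[
\lim_{n\to\infty}(D_n-pq^n)^{1/n}=\lim_{n\to\infty}W(I_n)^{1/n}=\rho .
\]
If $\rho=0$, then for all large $n$ we have $D_n=pq^n$, and $\X^n$ is the only optimal questionnaire.
\end{theorem}

\begin{proof}
If $P$ has full support, lies of length one give $\Phi(P)\le\max_aP(a)/\min_aP(a)-1$. Thus $\Phi<p$ near the uniform distribution, and $\rho<q$.

Put $E_n=D_n-pq^n$. The complete list shows that $E_n\ge0$. By \eqref{eq:value},
\begin{equation}\label{eq:opt}
0\le E_n\le W(I_n),\qquad p|I_n^c|\le W(I_n).
\end{equation}

\emph{Lower bound.} Fix $P$ with $\Phi(P)\ge p$, and let $A$ be its support. We show that $\liminf_n E_n^{1/n}\ge e^{H(P)}$.

Suppose first that $r_\lambda(P)=\infty$ on a set of strategic types of probability $\mu>0$. These types have no lie starting in $A^n$. The complete list then gives $E_n\ge\mu|A|^n\ge\mu e^{nH(P)}$.

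Otherwise $r_\lambda(P)$ is essentially bounded, by \eqref{eq:bounded}. For $\gamma>1$ let $Q(a)$ be proportional to $P(a)^\gamma$. Then $r_\lambda(Q)=r_\lambda(P)^\gamma$. Since $r_\lambda(P)>1$ with positive probability, we have $\Phi(Q)>\Phi(P)\ge p$. Put $s_\lambda=\max\{r_\lambda(Q),1\}$, and let $s<\infty$ be an essential upper bound for $s_\lambda$.

For $\tau>0$ consider the questionnaire $\{x\in\X^n:Q(x)\le\tau\}$. It omits
\[
M(\tau)=|\{x\in\X^n:Q(x)>\tau\}|
\]
words. If $\tau/s_\lambda<Q(x)\le\tau$, then $s_\lambda=r_\lambda(Q)$, and every lie $(x,y)$ of $\lambda$ has $Q(y)\ge s_\lambda Q(x)>\tau$. So $x$ is recovered from $\lambda$. Consequently
\[
E_n\ge F(\tau):=\int_{\Lambda_s}\big(M(\tau/s_\lambda)-M(\tau)\big)\,d\Pb-pM(\tau).
\]
We average over the threshold. Since $\int_0^\infty M(\tau)\,d\tau=\sum_xQ(x)=1$,
\[
\int_0^\infty F(\tau)\,d\tau=\Phi(Q)-p>0 .
\]
Fix $\varepsilon>0$ and let $\tau_n=e^{-n(H(Q)-\varepsilon)}$. As $F(\tau)\le M(\tau/s)$, the law of large numbers gives
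\[
\int_{\tau_n}^\infty F(\tau)\,d\tau\le s\sum_{x:\,Q(x)>\tau_n/s}Q(x)=o(1).
\]
Hence $\tau_nE_n\ge\Phi(Q)-p-o(1)$, so $\liminf_nE_n^{1/n}\ge e^{H(Q)-\varepsilon}$. Let $\varepsilon\downarrow0$ and $\gamma\downarrow1$. Taking the supremum over $P$ proves $\liminf_nE_n^{1/n}\ge\rho$.

\emph{A local upper bound.} Fix $P$ with $\Phi(P)<p$. We claim that there are an open neighbourhood $O$ of $P$ in $\mathcal P(\X)$ and a number $\beta<p$ with the following property. For every continuous $\psi:\mathcal P(\X)\to[0,1]$ vanishing outside $O$, there is a sequence $\varepsilon_n\to0$ such that, for all large $n$ and all $I\subseteq\X^n$,
\begin{equation}\label{eq:local}
\int_{\Lambda_s}\sum_{x\in\Ib_\lambda}\psi\Big(\frac{N(x)}n\Big)\,d\Pb
\le\beta\sum_{y\in I^c}\Big[\psi\Big(\frac{N(y)}n\Big)+\varepsilon_n\Big].
\end{equation}

Discard the null set of strategic types with $r_\lambda(P)=\infty$. Let $r_\lambda^{(\ell)}$ be the minimum of $P(w)/P(u)$ over the lies of length at most $\ell$ with $P(u)>0$. These numbers obey the bound in \eqref{eq:bounded} and decrease to $r_\lambda(P)$. By bounded convergence we can fix $\ell$ so large that
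\[
\theta_\lambda=\max\{r_\lambda^{(\ell)},1\}+1/\ell
\quad\text{satisfies}\quad
\int_{\Lambda_s}(\theta_\lambda-1)\,d\Pb<p .
\]
The function $\theta_\lambda$ takes finitely many values, and $\sum_{t\ge1}\theta_\lambda^{-t}=1/(\theta_\lambda-1)$. So we can fix $L$ such that
\[
Z_\lambda=\sum_{t=1}^L\theta_\lambda^{-t}
\quad\text{satisfies}\quad
\beta:=\int_{\Lambda_s}Z_\lambda^{-1}\,d\Pb<p .
\]

For each $\lambda$ choose a lie $(u,w)$ attaining $r_\lambda^{(\ell)}$, and let $v$ be its displacement. Only finitely many triples $(u,w,\theta_\lambda)$ occur. Since $P(u)>0$, we have $m\ge LN(u)$ whenever $n$ is large and $m/n$ is close to $P$. For $1\le t\le L$ and $k=m-tN(u)$,
\[
\frac{|\T_{m+tv}|}{|\T_m|}
=\prod_a\frac{m_a!/k_a!}{(k_a+tN_a(w))!/k_a!}
\ge\prod_a\frac{(k_a/n)^{tN_a(u)}}{\big((k_a+tN_a(w))/n\big)^{tN_a(w)}},
\]
where $0^0=1$. As $n\to\infty$ and $m/n\to P$, the right side tends to $(P(u)/P(w))^t$. This limit may be infinite, and it exceeds $\theta_\lambda^{-t}$. There is therefore a neighbourhood $O$ such that, for large $n$, all $\lambda$ and all $m$ with $m/n\in O$,
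\begin{equation}\label{eq:ratio}
m\ge LN(u),\qquad |\T_{m+tv}|\ge\theta_\lambda^{-t}|\T_m|\quad(1\le t\le L).
\end{equation}

By uniform continuity, $|\psi(m/n)-\psi((m+tv)/n)|\le\varepsilon_n$ for all these $\lambda,m,t$, with $\varepsilon_n\to0$. Using \eqref{eq:ratio} and then substituting $m'=m+tv$, we get
\begin{align*}
Z_\lambda\sum_{x\in\Ib_\lambda}\psi\Big(\frac{N(x)}n\Big)
&\le\sum_{m:\,m/n\in O}\ \sum_{t=1}^L\psi(m/n)\,\sigma_{\Ib_\lambda}(m)\,|\T_{m+tv}|\\
&\le\sum_{m'}\big[\psi(m'/n)+\varepsilon_n\big]\,|\T_{m'}|\sum_{t\in J(m')}\sigma_{\Ib_\lambda}(m'-tv),
\end{align*}
where $J(m')=\{1\le t\le L:(m'-tv)/n\in O\}$. If $J(m')$ is nonempty, let $t^*$ be its largest element. By \eqref{eq:ratio}, Lemma~\ref{lem:chain} applies with $m^0=m'-t^*v$ and $t^*$ copies of $(u,w)$. It bounds the inner sum by $\sigma_{I^c}(m')$. Dividing by $Z_\lambda$ and integrating proves \eqref{eq:local}.

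\emph{Upper bound.} Fix $\rho'$ with $\rho<\rho'\le q$. On the compact set $K=\{P:e^{H(P)}\ge\rho'\}$ we have $\Phi<p$. Cover $K$ by finitely many of the neighbourhoods just constructed, say $O_j$ with constants $\beta_j<p$. Choose continuous $\psi_j\ge0$ vanishing outside $O_j$, with $\sum_j\psi_j\le1$ everywhere and $\sum_j\psi_j=1$ on $K$.

Let $B_n$ be the number of words with $N(x)/n\notin K$, so that $B_n\le(n+1)^q(\rho')^n$. Summing \eqref{eq:local} over $j$ gives an $\eta\in(0,1)$ such that, for all large $n$ and all $I$,
\[
W(I)\le(1-\eta)\,p\,|I^c|+B_n .
\]
Together with \eqref{eq:opt}, this yields $E_n\le W(I_n)\le B_n/\eta$. Letting $\rho'\downarrow\rho$ proves both limits.

If $\rho=0$, take $\rho'=1$. Then $K=\mathcal P(\X)$ and $B_n=0$. For large $n$ we get $W(I_n)=0$, and \eqref{eq:opt} gives $E_n=0$ and $I_n=\X^n$.
\end{proof}

The case $\rho=0$ has a simple description.

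\begin{corollary}\label{cor:zero}
Suppose $p>0$. Then $\rho=0$ if and only if almost every strategic type has, for every letter $a$, a lie of the form $(a,b)$.
\end{corollary}

\begin{proof}
If the condition holds, a lie starting at a most probable letter of $P$ gives $r_\lambda(P)\le1$, so $\Phi\equiv0$. If it fails, there is a letter $a$ at which a set of strategic types of positive probability has no lie. The point mass at $a$ then has $\Phi=\infty$, so $\rho\ge1$.
\end{proof}

\begin{remark}
The example in \cite{VK} has $q=3$, $p=1/3$, and one strategic type that can lie at every letter. It is shown there that shortening the list helps when $n=1$. For large $n$ the opposite holds: the complete list is the only optimal one, and $D_n=3^{n-1}$.

For an example with $\rho>1$, take $\X=\{0,1\}$ and $0<p<1$, and let every strategic type satisfy $-c_\lambda(0,1)<c_\lambda(1,0)\le0$. Each lie lowers the number of ones, and $(1,0)$ is a lie. With $t=P(1)$, this gives $r_\lambda(P)=(1-t)/t$ for $0<t\le1/2$, and $r_\lambda(P)<1$ for $t>1/2$. Hence $\log\rho$ is the binary entropy of $(1-p)/(2-p)$. For $p=1/2$,
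\[
D_n=2^{n-1}+\big(3\cdot2^{-2/3}+o(1)\big)^n .
\]
Thus $\rho$ depends on the weights in the prior, and not only on its support.
\end{remark}

We turn to populations without honest travellers. We first need a dual description of $\kappa_\lambda$. For $v\in\mathbb R^\X$ put $\|v\|=(q\sum_av_a^2)^{1/2}$.

\begin{lemma}\label{lem:dual}
Let $\lambda$ be strategic.
\begin{enumerate}
\item[(a)] $\kappa_\lambda$ is the infimum of $\|(v^1+\dots+v^k)/k\|$ over all nonempty finite sequences of displacements of lies of $\lambda$. In particular it is measurable in $\lambda$, and at most $\sqrt{2q}$.
\item[(b)] If $\lambda$ is monotone, then some rational-valued score has positive margin, and $\kappa_\lambda>0$. Otherwise $\kappa_\lambda=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The averages are dense in the closed convex hull of the displacements. Let $v^*$ be the point of least norm in this hull; its entries sum to zero. For $\phi\in\Sb$, the Cauchy--Schwarz inequality gives $\delta_\lambda(\phi)\le\sum_a\phi(a)v_a^*\le\|v^*\|$. If $v^*\ne0$, then $\phi=qv^*/\|v^*\|$ belongs to $\Sb$. By the minimality of $v^*$, every displacement $v$ has $\sum_a\phi(a)v_a\ge\sum_a\phi(a)v_a^*=\|v^*\|$. Hence $\kappa_\lambda=\|v^*\|$.

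(b) A bad cycle gives a lie with zero displacement, so $\kappa_\lambda=0$. For a monotone type we use the usual potential construction. Choose $\varepsilon>0$ such that all cycles keep a positive cost when every off-diagonal cost is lowered by $2\varepsilon$. Let $\phi(a)$ be the least lowered cost of a walk, possibly empty, starting at $a$. Then $c_\lambda(a,b)+\phi(b)-\phi(a)\ge2\varepsilon$ for $a\ne b$. A nearby rational score satisfies these inequalities with $\varepsilon$ in place of $2\varepsilon$. Summing them along a lie shows that its margin is at least $\varepsilon$. This score is not constant, since a lie exists. Centring and rescaling it gives an element of $\Sb$ with positive margin.
\end{proof}

\begin{theorem}\label{thm:sperner}
Every strategic type satisfies
\begin{equation}\label{eq:single}
\alpha(G_\lambda^n)=\big(\kappa_\lambda+o(1)\big)\frac{q^n}{\sqrt{2\pi n}} .
\end{equation}
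If $p=0$, then
\begin{equation}\label{eq:multi}
\big(\underline\kappa-o(1)\big)\frac{q^n}{\sqrt{2\pi n}}\le D_n\le\big(\overline\kappa+o(1)\big)\frac{q^n}{\sqrt{2\pi n}} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Suppose $p=0$, and fix $\phi\in\Sb$ and $\varepsilon>0$. Put $d_\lambda=\max\{\delta_\lambda(\phi),\delta_\lambda(-\phi),0\}$. Lies of length one show that $d_\lambda\le d:=\max\phi-\min\phi$. Choose $\tau$ uniformly from $[\varepsilon\sqrt n,2\varepsilon\sqrt n]$ and offer $I=\{x:|\phi(x)|\le\tau\}$.

Suppose $d_\lambda=\delta_\lambda(\phi)>0$. A word with $\varepsilon\sqrt n\le\phi(x)\le2\varepsilon\sqrt n-d$ is recovered from $\lambda$ whenever $\phi(x)\le\tau<\phi(x)+d_\lambda$. This has probability $d_\lambda/(\varepsilon\sqrt n)$. By the central limit theorem, the fraction of words in that range tends to $(2\pi)^{-1/2}\int_\varepsilon^{2\varepsilon}e^{-s^2/2}ds$. The same argument applies with $-\phi$ in place of $\phi$. Averaging over $\tau$ and $\lambda$ gives
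\[
\liminf_{n\to\infty}\frac{\sqrt{2\pi n}\,D_n}{q^n}\ge\Big(\int_{\Lambda_s}d_\lambda\,d\Pb\Big)\frac1\varepsilon\int_\varepsilon^{2\varepsilon}e^{-s^2/2}\,ds .
\]
Letting $\varepsilon\downarrow0$ and optimizing $\phi$ proves the lower bound in \eqref{eq:multi}. For the prior concentrated on one type we have $D_n=\alpha(G_\lambda^n)$ and $\underline\kappa=\kappa_\lambda$, which gives the lower bound in \eqref{eq:single}.

\emph{Upper bound for one type.} Fix $\kappa'>\kappa_\lambda$ and $L>0$. By Lemma~\ref{lem:dual}, there are lies whose displacements $v^1,\dots,v^k$ have an average $v$ with $\|v\|\le\kappa'$. Extend this sequence of lies periodically to all integer indices. Define $z^t$ by $z^0=0$ and $z^t-z^{t-1}=v^t$, so that $z^t=tv+O(1)$. Put $T=\lfloor L\sqrt n\rfloor$. For $j=1,2$, let $C_j$ be the set of compositions with $|m_a-n/q|\le jn^{2/3}$ for all $a$.

Let $S$ be independent in $G_\lambda^n$, with $n$ large. For $m'\in C_2$, Lemma~\ref{lem:chain} applies to the $2T$ consecutive lies starting from $m'+z^{-T}$, because they use only $O(\sqrt n)$ letters. It gives $\sum_{|t|\le T}\sigma_S(m'+z^t)\le1$. Multiply by $|\T_{m'}|$ and sum over $m'\in C_2$. Since $m-z^t\in C_2$ for $m\in C_1$ and $|t|\le T$, we obtain
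\begin{equation}\label{eq:lym}
\sum_{m\in C_1}|S\cap\T_m|\sum_{|t|\le T}\frac{|\T_{m-z^t}|}{|\T_m|}\le q^n .
\end{equation}

Let $m\in C_1$, and let $z$ be an integer vector whose entries are $O(\sqrt n)$ and sum to zero. Expanding the logarithm of each factor of $m_a!/(m_a-z_a)!$ about $m_a$ gives, uniformly,
\begin{align*}
\log\frac{|\T_{m-z}|}{|\T_m|}
&=\sum_a\Big(z_a\log m_a-\frac{z_a^2}{2m_a}\Big)+O(n^{-1/2})\\
&=\sum_az_a\log\frac{qm_a}n-\frac{\|z\|^2}{2n}+O(n^{-1/3}).
\end{align*}
Here $\log(qm_a/n)=O(n^{-1/3})$. For $z=z^t$ the last expression is therefore
\[
t\,h(m)-\frac{t^2\|v\|^2}{2n}+O(n^{-1/3}),\qquad h(m)=\sum_av_a\log\frac{qm_a}{n}.
\]
Pair $t$ with $-t$ and use $e^{th}+e^{-th}\ge2$. Uniformly on $C_1$, the inner sum in \eqref{eq:lym} is at least
\[
(1-o(1))\sqrt n\int_{-L}^Le^{-(\kappa's)^2/2}\,ds .
\]
By Hoeffding's inequality, at most $2qe^{-2n^{1/3}}q^n$ words have a composition outside $C_1$. Thus
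\[
\limsup_{n\to\infty}\frac{\sqrt n\,\alpha(G_\lambda^n)}{q^n}\le\Big(\int_{-L}^Le^{-(\kappa's)^2/2}\,ds\Big)^{-1}.
\]
As $L\to\infty$ the right side tends to $\kappa'/\sqrt{2\pi}$. Letting $\kappa'\downarrow\kappa_\lambda$ completes the proof of \eqref{eq:single}.

\emph{Upper bound for a population.} A strategic type $\lambda$ has a lie $(a,b)$ of length one. Consider the cost that is $0$ at $(a,b)$ and $1$ at every other off-diagonal pair. All its lies are lies of $\lambda$, so its independence numbers are at least $\alpha(G_\lambda^n)$. Applying \eqref{eq:single} to the $q(q-1)$ costs of this form shows that $\sqrt n\,\alpha(G_\lambda^n)/q^n$ is bounded uniformly in $n$ and $\lambda\in\Lambda_s$. The upper bound in \eqref{eq:multi} now follows from $D_n\le\int\alpha(G_\lambda^n)\,d\Pb$ and bounded convergence.
\end{proof}

For a type with a bad cycle the constant in \eqref{eq:single} is zero. The next theorem shows that the loss is then exponential. Its lower bound is due to \cite{VKM}, and we include the short argument.

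\begin{theorem}\label{thm:gap}
For every type and every $n$, $\alpha(G_\lambda^n)\le(q-\nu_\lambda)^n$. Moreover
\[
\Gamma_\lambda\le\Xi_\lambda\le q-\nu_\lambda ,
\]
and $\Xi_\lambda=\Gamma_\lambda$ whenever $\Gamma_\lambda\in\{1,q-1,q\}$.
\end{theorem}

\begin{proof}
Fix $\nu_\lambda$ disjoint bad cycles. Define a real matrix $A$ on $\X\times\X$ by $A(a,a)=1$, by $A(a,b)=-1$ if $b$ follows $a$ on one of these cycles, and by $A(a,b)=0$ otherwise. Each cycle gives a block with a one-dimensional kernel, so $A$ has rank $q-\nu_\lambda$.

Let $S$ be independent, and expand the determinant of the principal submatrix of $A^{\otimes n}$ indexed by $S$. Suppose a permutation $f$ of $S$ contributes a nonzero term. Then every change of letter in every pair $(x,f(x))$ is a step along one of the chosen cycles. Since $f$ permutes $S$, each letter is left as often as it is entered. All steps of a given cycle are therefore used equally often, and
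\[
\sum_{x\in S}c_\lambda(x,f(x))\le0 .
\]
By independence, every summand with $f(x)\ne x$ is positive. Hence $f$ is the identity and the determinant is $1$. It follows that $|S|\le\operatorname{rank}A^{\otimes n}=(q-\nu_\lambda)^n$.

For the lower bound, take a set of $\Gamma_\lambda$ letters with no bad cycle. The changes of letter between two distinct words of equal composition decompose into cycles. So every composition class over this set is independent, and $\alpha(G_\lambda^n)\ge\Gamma_\lambda^n/(n+1)^q$.

The two bounds agree if $\Gamma_\lambda\ge q-1$, since $\Gamma_\lambda<q$ implies $\nu_\lambda\ge1$. If $\Gamma_\lambda=1$, then $c_\lambda(x,y)+c_\lambda(y,x)\le0$ for all $x,y$. In that case $G_\lambda^n$ is complete and $\Xi_\lambda=1$.
\end{proof}

\begin{remark}
On $\X=\{0,\dots,q-1\}$, let $c(a,b)=-1$ for $b>a$ and $c(a,b)=2$ for $b<a$. No cycle of length two is bad, so the graph of the symmetrized utility is empty and the upper bound of \cite{VKM} is $q$. Every three letters carry a bad cycle, so $\Gamma=2$. For $q=3$, Theorem~\ref{thm:gap} gives $\Xi=2$.

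For $q=4$ the equality $\Xi=\Gamma$ fails. Among the five words $02,03,12,21,30$, the steps from $02$ to $03$ and to $12$ cost $-1$, their reverses cost $2$, and all other steps cost $1$. A cycle uses at most one negative step. If it uses one, it returns either by the reverse step or by at least two positive steps. So no cycle on these five words is bad. Theorem~\ref{thm:gap}, applied to the alphabet $\X^2$, gives $\Xi\ge\sqrt5>2$.
\end{remark}

We can now state the theorem that replaces \eqref{eq:old}.

\begin{theorem}\label{thm:main}
For every prior on types and every sequence $\{g_n^*\}$ of Stackelberg equilibrium decoders,
\[
\lim_{n\to\infty}R(g_n^*)=\esssup_\lambda\,\Xi_\lambda .
\]
For $q\le3$ this limit equals $\esssup_\lambda\Gamma_\lambda$. For every $q\ge2$, exactly one of the following cases holds.
\begin{enumerate}
\item[(i)] Honest types have probability $p>0$. Then
\[
D_n=pq^n+(\rho+o(1))^n,
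\]
where $\rho<q$ is given by Definition~\ref{def:rho}.
\item[(ii)] Honest types have probability zero and monotone types have positive probability. Then
\[
0<\underline\kappa\le\liminf_{n\to\infty}\frac{\sqrt{2\pi n}\,D_n}{q^n}
\le\limsup_{n\to\infty}\frac{\sqrt{2\pi n}\,D_n}{q^n}\le\overline\kappa<\infty .
\]
Moreover $\underline\kappa=\overline\kappa$ if $q=2$, or if almost all monotone types have the same utility.
\item[(iii)] Monotone types have probability zero. Then $D_n\le(q-1)^n$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Xi^*=\esssup_\lambda\Xi_\lambda$. Then $D_n\le\int\alpha(G_\lambda^n)\,d\Pb\le(\Xi^*)^n$. Conversely, let $0<\xi<\Xi^*$. Each type with $\Xi_\lambda>\xi$ has, for some $k$, an independent set $S\subseteq\X^k$ with $|S|>\xi^k$. There are countably many pairs $(k,S)$, so one such $S$ is independent for a set of types of probability $\mu>0$. List the words of $S^{\lfloor n/k\rfloor}$, padded by a fixed suffix. This gives $D_n\ge\mu|S|^{\lfloor n/k\rfloor}$, so $\liminf_nD_n^{1/n}\ge\xi$. The limit is therefore $\Xi^*$. For $q\le3$, Theorem~\ref{thm:gap} gives $\Xi_\lambda=\Gamma_\lambda$ for every type.

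Honest types are monotone, so the three cases are exclusive and exhaustive. Case (i) is Theorem~\ref{thm:honest}.

In case (ii), the inner inequalities are \eqref{eq:multi}, and $\overline\kappa\le\sqrt{2q}$ by Lemma~\ref{lem:dual}(a). There are countably many rational scores. By Lemma~\ref{lem:dual}(b), one of them has positive margin on a set of strategic types of positive probability. Centring and rescaling it shows that $\underline\kappa>0$. If $q=2$, then $\Sb$ consists of two opposite scores, so $\underline\kappa=\overline\kappa$. Types that are not monotone contribute zero to both constants. Equality therefore also holds when almost all monotone types share one utility.

In case (iii), $\nu_\lambda\ge1$ almost surely. Theorem~\ref{thm:gap} gives $D_n\le\int\alpha(G_\lambda^n)\,d\Pb\le(q-1)^n$.
\end{proof}

\end{document}
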